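\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Explicit Binary-Input Wiretap Codes under Channel Uncertainty: A Short Proof via Dithering and Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chou constructed explicit codes for binary-input, finite-output wiretap channels in which the eavesdropper reads a fraction of the codeword and also observes a noisy channel whose unknown states lie in a finite set. We obtain the same secrecy rates with a different scheme and a short proof, whose only deep input is Ar{\i}kan's polarization theorem. The sender masks the message with a hash of local randomness, applies a polar code, adds a public dither, and interleaves by cyclic shifts. There is no block-Markov coding and no key generation. As in Chou's model, the eavesdropper's positions and states do not depend on the message or on the sender's random choices. Our codes are semantically secure and use no shared randomness, and we need neither a best eavesdropper channel nor a separate reading budget for each block. A change of the underlying channel code covers a finite compound main channel.
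\end{abstract}

\section{Introduction}
In the wiretap channel \cite{Wyner,CK}, a sender uses channel noise to hide a message from an eavesdropper. Since the sender can hardly measure the eavesdropper's channel, several models leave it partly unspecified. The eavesdropper may read positions of its choice (type~II models \cite{OW,GCP,NY}), or its channel may have an unknown state, which is either constant (compound models \cite{Liang,BBS}) or free to change with each symbol (arbitrarily varying models \cite{MBL}). Chou \cite{Chou} gave one explicit construction that attains the random-coding rates of these works for binary inputs, with the type~II constraint imposed block by block.

That construction has two phases. The first generates a secret key. The second chains encoding blocks together and spends the key on the bits that cannot be chained. The analysis controls the distance from the encoder's output distribution to a product distribution, bounds smooth min-entropies, and follows the dependencies between blocks and between phases.

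This paper makes three contributions, all for the binary-input channels with finitely many states studied in \cite{Chou}. (i)~We attain the rates of \cite{Chou} with a one-phase scheme whose analysis takes three short lemmas. (ii)~The same analysis gives secrecy for every message distribution, handles the original type~II constraint, and does not use the best-channel assumption of \cite{Chou}. (iii)~One more lemma covers a finite compound main channel. The theorems of \cite{Chou} are worded as statements about the scheme of that paper. What we reprove is that explicit codes achieve those rates; we do not reanalyze that scheme.

Our approach is to place a hash function in front of a channel code, as in \cite{Hayashi,HM,BTV}. Secrecy then reduces to a tail bound for one log-likelihood ratio. The obstacle is that, on an asymmetric channel with arbitrary states, this ratio depends on how the codeword lines up with the states. We remove the dependence with public randomness. A uniform dither makes the symbols of \emph{every} codeword exactly independent and uniform. We then write many codewords as the rows of an array and rotate each column at random, so that each row meets an independent sample of the eavesdropper's choices in each column. The log-likelihood ratio becomes a sum of independent bounded terms with the right mean, whatever the code, and Hoeffding's inequality applies. All rows use the same public randomness, so a repetition code can deliver it at no cost in rate.

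Section~\ref{sec:model} gives the model and credits the tools we borrow. Section~\ref{sec:results} contains the results, Section~\ref{sec:scheme} the scheme, and Section~\ref{sec:proof} its analysis. Section~\ref{sec:ext} treats a compound main channel, and Section~\ref{sec:concl} notes some limitations.

\section{Notation}
We write $\llbracket 1,n\rrbracket\triangleq\{1,\dots,n\}$, $X^{1:n}\triangleq(X^1,\dots,X^n)$, and $X^{1:n}[\mathcal A]\triangleq(X^i)_{i\in\mathcal A}$. Concatenation is $\Vert$, bitwise addition modulo $2$ is $\oplus$, and $\mathbb Z_K$ is the set of integers modulo $K$. Logarithms are in base $2$, and $\mathbb D$ is the Kullback--Leibler divergence. We use Hoeffding's inequality \cite{Hoeffding}: a sum of $n$ independent variables with values in $[-a,a]$ exceeds its mean by $n\eta$ or more, $\eta>0$, with probability at most $e^{-n\eta^2/(2a^2)}$.

\section{Model and known results}\label{sec:model}
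The input alphabet is $\mathcal X\triangleq\{0,1\}$. The state set $\mathfrak S$ and all output alphabets are finite. In state $s\in\mathfrak S$, one channel use has law $p_{YZ(s)|X}$, whose marginal $p_{Y|X}$ does not depend on $s$. Given the states, the channel is memoryless. When $X^{1:N}$ is sent, the receiver gets $Y^{1:N}$, and the eavesdropper gets $Z^{1:N}(\mathbf s)$ and $X^{1:N}[\mathcal A]$, where $\mathbf s\in\mathfrak S^N$ and $|\mathcal A|\leq\alpha N$ for a fixed $\alpha\in[0,1]$. The pair $(\mathbf s,\mathcal A)$ is unknown to the legitimate users. As in \cite{Chou}, it may depend on the code, but not on the message or on the random choices made during transmission.

\begin{defn}
A code of length $N$ consists of a stochastic encoder from a message set $\mathcal M$ to $\mathcal X^N$ and a deterministic decoder $Y^{1:N}\mapsto\widehat M$. Its rate is $N^{-1}\log|\mathcal M|$. Its error probability and its leakage are
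\begin{align*}
\mathbf P_e&\triangleq\max_m\mathbb P[\widehat M\neq m\mid M=m],\\
\mathbf L&\triangleq\max_{p_M,\mathbf s,\mathcal A}I\big(M;Z^{1:N}(\mathbf s),X^{1:N}[\mathcal A]\big).
\end{align*}
\end{defn}

\begin{defn}
A scheme achieves the rate $R^*$ if, for every $\eta>0$, it yields a sequence of codes with $N\to\infty$, rates at least $R^*-\eta$, $\mathbf P_e\to0$, and $\mathbf L\to0$.
\end{defn}

In \cite{Chou}, messages are uniform, and a code has $B$ blocks of which a fraction $\alpha$ each is read. A rate achieved in our sense is achieved in that sense, with $B=1$. Any other fixed $B$ is obtained from $B$ independent uses of the code, which multiplies $\mathbf P_e$ and $\mathbf L$ by at most $B$.

For a distribution $q_{UX}$, let $(U,X,Y,Z(s))$ have law $q_{UX}p_{YZ(s)|X}$, and put
\begin{equation*}
I_Z\triangleq\max_{s\in\mathfrak S}I(U;Z(s)),\quad
\Lambda\triangleq\alpha I(U;X)+(1-\alpha)I_Z.
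\end{equation*}
The following is the result that we reprove.

\begin{thm}[{\cite[Theorems 7 and 8]{Chou}}]\label{th:chou}
Suppose that the state is constant within each block, or that every eavesdropper channel is a degraded version of one mixture of these channels (a best channel). For uniform messages and the blockwise constraint, explicit codes without a pre-shared secret achieve $\max_{q_{UX}}\max\{0,I(U;Y)-\Lambda\}$, where $|\mathcal U|\leq2$.
\end{thm}

In the second case, \cite{Chou} defines $I_Z$ by a maximum over mixtures of states. This is the same number, because mutual information is convex in the channel. An extension to a compound main channel, with constant states, is \cite[Theorem 11]{Chou}.

Each tool in our proof is known. Hayashi \cite{Hayashi} combined a Toeplitz hash with a linear code. Hayashi and Matsumoto \cite{HM} proved resolvability bounds for random affine maps and treated general known wiretap channels. Our Lemma~\ref{lem:hash} is a variant of these bounds, proved by the usual Jensen argument (see also \cite{HK}). Sending a public seed once and reusing it is due to Bellare, Tessaro, and Vardy \cite{BTV}; see also \cite{TV}, and \cite{WB} for semantic security through a divergence bound for each message. Random cosets and many-to-one input maps are from Gallager \cite[Sec.~6.2]{Gallager}, and their use with polar codes appears in \cite[Sec.~IV]{Arikan} and \cite{MHU}, respectively.

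For uncertain channels, two works besides \cite{Chou} are close to ours. H\"anggi, M\'endez Veiga, and Wang \cite{HMW} analyze hashing followed by coding under adversarial states, and reach capacity when the channel in each state is strongly symmetric. Graves and Beemer \cite{GB}, following Ahlswede's robustification, obtain type~II codes by permuting several codewords together and appending the name of the permutation. Their family of permutations comes from a probabilistic argument, and our column shifts are an explicit substitute for it. What we add is the observation that a dither and these shifts reduce all of Theorem~\ref{th:chou} to one tail bound, with no symmetry assumption.

\section{Statement of Main Results}\label{sec:results}

\begin{thm}\label{th:main}
In the model of Section~\ref{sec:model}, let $\mathcal U$ be finite and let $q_{UX}$ satisfy
\begin{multline*}
R^*\triangleq I(U;Y)-\alpha I(U;X)\\-(1-\alpha)\max_{s\in\mathfrak S}I(U;Z(s))>0.
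\end{multline*}
The scheme of Section~\ref{sec:scheme} achieves the rate $R^*$, with $\mathbf L\leq2^{-\Omega(\sqrt N)}$ and with $O(N\log N)$ operations for encoding and decoding.
\end{thm}

Since $\mathbf s$ is unrestricted, maximizing over $q_{UX}$ gives both cases of Theorem~\ref{th:chou}. Theorem~\ref{th:ext} below gives \cite[Theorem 11]{Chou} in the same way.

Implied constants depend on the channel, on $\alpha$ and $q_{UX}$, and on the gap to $R^*$. An operation is an arithmetic operation or a draw from a fixed finite distribution. The codes are explicit in the same sense as in \cite{Chou}: they are fully specified by the usual polar index sets, which are fixed at design time and whose computation is not counted. No codebook or seed is selected by an existence argument.

\section{Coding scheme}\label{sec:scheme}
We may assume that $U$ is uniform on $\mathcal U=\{0,1\}^\ell$ for a constant $\ell$. Indeed, keep $q_{X|U}$ and round $q_U$ to a distribution whose values are multiples of $2^{-\ell}$. By continuity, this changes $R^*$ by as little as we wish if $\ell$ is large. Then $U=\phi(U')$ for some map $\phi$ and some uniform $U'\in\{0,1\}^\ell$. Drawing $X$ from $q_{X|U}(\cdot|\phi(U'))$ gives $U'$ the same mutual information as $U$ with each of $X$, $Y$, and $Z(s)$, so we replace $U$ by $U'$.

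Fix $\epsilon\in(0,R^*/3)$, and let $K$ be a large power of two.

\subsection{Primitives}\label{sec:prim}

\noindent\textbf{Primitive 1}: A dithered polar code. Let $G_K$ be the binary polar transform of \cite{Arikan}. It is its own inverse and takes $O(K\log K)$ operations to apply.

\begin{prop}[{\cite[Theorem 2 and Sec.~III]{Arikan}}]\label{prop:polar}
Let $(X^{1:K},Y^{1:K})$ be $K$ independent copies of any pair $(X,Y)$ with $X$ binary and $Y$ finite-valued, and let $A^{1:K}\triangleq X^{1:K}G_K$. Fix $\eta>0$. For large $K$, there is a set of at least $K(1-H(X|Y)-\eta)$ indices $i$, those with the smallest Bhattacharyya parameters, for which the maximum a posteriori estimates of $A^i$ from $(A^{1:i-1},Y^{1:K})$ have error probabilities summing to $O(2^{-K^{1/3}})$. Successive cancellation computes these estimates in order, in $O(K\log K)$ operations in total.
\end{prop}

For $u\in\mathcal U^K$ and $j\in\llbracket1,\ell\rrbracket$, let $u_{(j)}\in\{0,1\}^K$ list the $j$-th bits of the symbols of $u$. Define the linear bijection
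\[
\Gamma(u)\triangleq u_{(1)}G_K\,\Vert\cdots\Vert\,u_{(\ell)}G_K\in\{0,1\}^{\ell K}.
\]
Apply Proposition~\ref{prop:polar} with $\eta=\epsilon/\ell$ to each bit of $U$, taking $Y$ and the earlier bits of $U$ as side information. The $\ell$ conditional entropies add up to $H(U|Y)=\ell-I(U;Y)$, and the first $j-1$ parts of $\Gamma(u)$ determine $u_{(1)},\dots,u_{(j-1)}$. We obtain the following property.

\smallskip
\noindent(P) \emph{Let $U^{1:K}$ be uniform, let $Y^{1:K}$ be its output through $q_{Y|U}$, and let $A\triangleq\Gamma(U^{1:K})$. There is a set $\mathcal G\subseteq\llbracket1,\ell K\rrbracket$ with $|\mathcal G|\geq K(I(U;Y)-\epsilon)$ such that the estimates of $A^i$ from $(A^{1:i-1},Y^{1:K})$, $i\in\mathcal G$, are all correct except with probability $O(2^{-K^{1/3}})$.}
\smallskip

\begin{lem}\label{lem:code}
There are an encoder $c:\{0,1\}^k\to\mathcal U^K$, with $K(I(U;Y)-\epsilon)\leq k\leq\ell K$, and a decoder $g$, each using $O(K\log K)$ operations, with the following property. If $D$ is uniform on $\mathcal U^K$ and $c(t)\oplus D$ is sent through $q_{Y|U}$, then $\mathbb P[g(D,Y^{1:K})\neq t]=o(1/K)$, uniformly in $t$.
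\end{lem}
\begin{proof}
Let $k\triangleq|\mathcal G|$ and $c(t)\triangleq\Gamma^{-1}(a)$, where $a$ equals $t$ on $\mathcal G$ and zero elsewhere. The word $c(t)\oplus D$ is uniform, so (P) applies with $A=a\oplus\Gamma(D)$. The decoder finds the bits of $A$ in order. It copies them from $\Gamma(D)$ outside $\mathcal G$ and estimates them inside $\mathcal G$. If all estimates in (P) are correct, it obtains $A$ and hence $t$.
\end{proof}

\noindent\textbf{Primitive 2}: Pairwise independent hashing. Let
\begin{equation}\label{eq:r}
r\triangleq\lceil K(\Lambda+2\epsilon)\rceil,
\end{equation}
so that $1\leq r<k$ for large $K$. Define $F:\{0,1\}^r\to\{0,1\}^{k-r}$ by $F(\rho)\triangleq S\rho\oplus S'$, where $S$ is a uniform binary Toeplitz matrix and $S'$ is an independent uniform vector. For $\rho\neq\rho'$, the values $F(\rho)$ and $F(\rho')$ are independent and uniform. Indeed, $F(\rho)$ is uniform and independent of $S$. Moreover, $S(\rho\oplus\rho')$ is uniform, because each of its coordinates involves a diagonal of $S$ that is absent from the earlier coordinates.

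\subsection{Encoding and decoding}
The message consists of $K$ blocks $M_b\in\{0,1\}^{k-r}$, $b\in\mathbb Z_K$. Since $I(U;Y)>0$, there is an output $y_0$ with $p_{Y|X}(y_0|0)\neq p_{Y|X}(y_0|1)$. The scheme is given in Algorithms~\ref{alg:enc} and~\ref{alg:dec}.

\begin{algorithm}
\caption{Encoding}\label{alg:enc}
\begin{algorithmic}[1]
\STATE Draw independently the hash $F$, a uniform dither $D\in\mathcal U^K$, and uniform shifts $\Delta\in\mathbb Z_K^K$; call $\Sigma\triangleq(F,D,\Delta)$ the seed
\FOR{Block $b\in\mathbb Z_K$}
\STATE Draw a fresh uniform $R_b\in\{0,1\}^r$
\STATE Set $T_b\triangleq(M_b\oplus F(R_b))\Vert R_b$
\STATE Set $U_b^{1:K}\triangleq c(T_b)\oplus D$
\STATE For each $i\in\llbracket1,K\rrbracket$, draw $X_b^i$ from $q_{X|U}(\cdot|U_b^i)$ and write it in cell $(b+\Delta^i,i)$ of an array indexed by $\mathbb Z_K\times\llbracket1,K\rrbracket$
\ENDFOR
\STATE Send the cells of the array in a fixed order
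\STATE Send each bit of $\Sigma$, repeated $\lceil\sqrt K\rceil$ times
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Decoding}\label{alg:dec}
\begin{algorithmic}[1]
\STATE Decode each bit of $\Sigma$ as the $x$ for which $p_{Y|X}(y_0|x)$ is closest to the observed frequency of $y_0$
\FOR{Block $b\in\mathbb Z_K$}
\STATE Let $Y_b^i$ be the output in cell $(b+\Delta^i,i)$, $i\in\llbracket1,K\rrbracket$
\STATE Write $g(D,Y_b^{1:K})$ as $\widehat C_b\Vert\widehat R_b$, with $\widehat R_b\in\{0,1\}^r$
\STATE Output $\widehat M_b\triangleq\widehat C_b\oplus F(\widehat R_b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every cell is filled exactly once. The seed has $O(K\log K)$ bits, so the total length is
\begin{equation}\label{eq:N}
N=K^2+O(K^{3/2}\log K).
\end{equation}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Reliability}
Fix the message. By Hoeffding's inequality, the seed is decoded incorrectly with probability at most $O(K\log K)\,2^{-\Omega(\sqrt K)}$. Now consider a decoder that is given the true seed. The main channel is the same in all cells, and $T_b$ is independent of $D$, so by Lemma~\ref{lem:code} this decoder fails on Block $b$ with probability $o(1/K)$. A union bound over the seed and the $K$ blocks gives $\mathbf P_e\to0$.

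\subsection{Security of one block}
The first lemma holds for any channel, and reduces secrecy to a tail bound.

\begin{lem}\label{lem:hash}
Let $W$ be a channel from $\{0,1\}^k$ to a finite set, and let $P(v)\triangleq2^{-k}\sum_tW(v|t)$. Fix $m\in\{0,1\}^{k-r}$. Let $R\in\{0,1\}^r$ be uniform and independent of $F$, and let $V$ be the output of $W$ on input $T\triangleq(m\oplus F(R))\Vert R$. If a distribution $Q$ and numbers $\tau,\delta$ satisfy $\mathbb P[W(V|T)>2^\tau Q(V)]\leq\delta$, then
\[
\mathbb E\log\frac{p_{V|F}(V|F)}{P(V)}\leq k\delta+2^{\tau-r+1}.
\]
\end{lem}
\begin{proof}
The input $T$ is uniform, so $V$ has law $P$. By definition,
\[
p_{V|F}(V|F)=2^{-r}\sum_{\rho}W\big(V\,\big|\,(m\oplus F(\rho))\Vert\rho\big).
\]
Condition on $(T,V)$. This fixes $R$ and $F(R)$, and reveals nothing else about $F$. Hence each $F(\rho)$ with $\rho\neq R$ is still uniform. The term $\rho=R$ contributes $2^{-r}W(V|T)$, and the other terms contribute $2^{-k}\sum_{\rho\neq R}\sum_aW(V|a\Vert\rho)\leq P(V)$ on average. Thus
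\begin{equation}\label{eq:cond}
\mathbb E\big[p_{V|F}(V|F)\,\big|\,T,V\big]\leq2^{-r}W(V|T)+P(V).
\end{equation}
It follows that
\begin{align*}
\mathbb E\log\frac{p_{V|F}(V|F)}{P(V)}
&\stackrel{(a)}{\leq}\mathbb E\log\Big(1+2^{-r}\frac{W(V|T)}{P(V)}\Big)\\
&\stackrel{(b)}{\leq}k\delta+2^{\tau-r+1}\,\mathbb E\frac{Q(V)}{P(V)}\\
&\stackrel{(c)}{\leq}k\delta+2^{\tau-r+1}.
\end{align*}
Step $(a)$ is Jensen's inequality given $(T,V)$, with \eqref{eq:cond}. In $(b)$, we use $\log(1+x)\leq2x$ when $W(V|T)\leq2^\tau Q(V)$. Otherwise we use $W(V|T)\leq2^kP(V)$, which bounds the logarithm by $\log(1+2^{k-r})\leq k$. Step $(c)$ holds because $V$ has law $P$.
\end{proof}

Now fix $(\mathbf s,\mathcal A)$. In cell $j$ of the array, the eavesdropper observes $Z(s_j)$, together with $X$ if the cell belongs to $\mathcal A$. Let $w_j(o|u)$ be the channel from $U$ to this observation. Let $w_j(o)$ and $I_j$ be its output law and its mutual information for uniform $U$. We have $I_j\leq I_Z$ outside $\mathcal A$, and $I_j=I(U;X)\geq I_Z$ on $\mathcal A$. Summing over the $K^2$ cells and using \eqref{eq:N},
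\begin{align}
\frac1K\sum_jI_j&\leq KI_Z+\frac{\alpha N}{K}\big(I(U;X)-I_Z\big)\nonumber\\
&=K\Lambda+o(K).\label{eq:mean}
\end{align}

Symbol $i$ of Block $b$ lies in cell $J_b^i\triangleq(b+\Delta^i,i)$. Let $O_b^i$ be the eavesdropper's observation there, and put $O_b\triangleq O_b^{1:K}$ and $V_b\triangleq(D,\Delta,O_b)$. Since $(D,\Delta)$ is independent of $(M_b,F,R_b)$, the variable $V_b$ is the output, on input $T_b$, of the channel
\[
W_b(V_b|t)\triangleq p(D,\Delta)\prod_{i=1}^Kw_{J_b^i}\big(O_b^i\,\big|\,c(t)^i\oplus D^i\big).
\]
We compare it with the distribution
\[
Q_b(V_b)\triangleq p(D,\Delta)\prod_{i=1}^Kw_{J_b^i}(O_b^i).
\]

\begin{lem}\label{lem:tail}
There is $\gamma>0$ such that, for all large $K$, every map $c:\{0,1\}^k\to\mathcal U^K$, and all $b,t,\mathbf s,\mathcal A$,
\[
\mathbb P\big[W_b(V_b|t)>2^{K(\Lambda+\epsilon)}Q_b(V_b)\,\big|\,T_b=t\big]\leq2^{-\gamma K}.
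\]
\end{lem}
\begin{proof}
Given $T_b=t$, the triples $(J_b^i,U_b^i,O_b^i)$ are independent over $i$. The cell $J_b^i$ is uniform in column $i$, and $U_b^i=c(t)^i\oplus D^i$ is uniform and independent of $J_b^i$. Therefore
\[
\log\frac{W_b(V_b|t)}{Q_b(V_b)}=\sum_{i=1}^K\log\frac{w_{J_b^i}(O_b^i|U_b^i)}{w_{J_b^i}(O_b^i)}
\]
is a sum of independent terms with total mean $K^{-1}\sum_jI_j$. By \eqref{eq:mean}, this mean is at most $K(\Lambda+\epsilon/2)$ for large $K$. Each $w_j$ is one of at most $2|\mathfrak S|$ fixed channels on finite alphabets, so almost surely the terms lie in a fixed finite set of real numbers. Hoeffding's inequality gives the claim.
\end{proof}

Let $P_b$ be the output law of $W_b$ for a uniform input. By Lemmas~\ref{lem:hash} and~\ref{lem:tail}, with $\tau=K(\Lambda+\epsilon)$ and $r$ as in \eqref{eq:r}, every fixed value $m_b$ of $M_b$ satisfies
\begin{equation}\label{eq:block}
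\mathbb E\log\frac{p(V_b|F,m_b)}{P_b(V_b)}\leq\ell K2^{-\gamma K}+2^{1-\epsilon K}.
\end{equation}

\subsection{Security of all blocks together}
Let $O\triangleq(O_b)_{b\in\mathbb Z_K}$, and define the distribution
\[
\pi(\Sigma,O)\triangleq p(\Sigma)\prod_bP_b(O_b|D,\Delta),
\]
which does not involve the message. For any law of $M$,
\begin{align*}
&I\big(M;Z^{1:N}(\mathbf s),X^{1:N}[\mathcal A]\big)\\
&\stackrel{(a)}{\leq}I(M;\Sigma,O)\\
&\stackrel{(b)}{\leq}\max_m\mathbb D(p_{\Sigma O|M=m}\Vert\pi)\\
&\stackrel{(c)}{=}\max_m\sum_b\mathbb E\bigg[\log\frac{p(O_b|\Sigma,m_b)}{P_b(O_b|D,\Delta)}\,\bigg|\,M=m\bigg]\\
&\stackrel{(d)}{\leq}K\big(\ell K2^{-\gamma K}+2^{1-\epsilon K}\big).
\end{align*}
Step $(a)$ is data processing: the observed array is determined by $(\Delta,O)$, and the remaining observations are a noisy function of $\Sigma$. Step $(b)$ holds because the average of these divergences over $M$ equals $I(M;\Sigma,O)+\mathbb D(p_{\Sigma O}\Vert\pi)$. Step $(c)$ holds because $\Sigma$ is independent of $M$, and the $O_b$ are independent given $(\Sigma,M)$, since the blocks use fresh randomness and disjoint cells. Step $(d)$ is \eqref{eq:block}, after cancelling the factor $p(D,\Delta)$ common to its numerator and denominator.

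The bound does not depend on $(p_M,\mathbf s,\mathcal A)$, so $\mathbf L\leq2^{-\Omega(K)}=2^{-\Omega(\sqrt N)}$.

\subsection{Secrecy rate and complexity}
By Lemma~\ref{lem:code}, \eqref{eq:r}, and \eqref{eq:N}, the rate is
\[
\frac{K(k-r)}{N}\geq I(U;Y)-\Lambda-3\epsilon-o(1)=R^*-3\epsilon-o(1),
\]
and $\epsilon$ can be taken arbitrarily small. Each block needs one call to $c$ or $g$ and one Toeplitz product. The latter is a convolution, which takes $O(K\log K)$ operations by the fast Fourier transform. The total is $O(K^2\log K)=O(N\log N)$. This proves Theorem~\ref{th:main}.\hfill$\blacksquare$

\section{Extension to a compound main channel}\label{sec:ext}
Now let the main channel be $p_{Y(\theta)|X}$, where $\theta$ lies in a finite set $\mathfrak T$, is constant during transmission, and is unknown to the legitimate users. The eavesdropper's channels are as before, and $\mathbf P_e$ includes a maximum over $\theta$. Put $I_Y\triangleq\min_\theta I(U;Y(\theta))$.

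Lemma~\ref{lem:tail} holds for every map $c$, so we only have to replace the channel code and let the receiver learn $\theta$. As before, we may take $U$ uniform on $\{0,1\}^\ell$.

\subsection{A dithered code for a compound channel}
We use the staircase of Hassani and Urbanke \cite[Sec.~IV]{HU}. They treat binary symmetric-output channels, so we give the argument in our setting.

\begin{lem}\label{lem:stair}
Let $0<\epsilon<I_Y$. For infinitely many powers of two $K$, there are one encoder $c:\{0,1\}^k\to\mathcal U^K$, with $K(I_Y-\epsilon)\leq k\leq\ell K$, and decoders $g_\theta$, $\theta\in\mathfrak T$, such that $(c,g_\theta)$ has the error bound of Lemma~\ref{lem:code} on $q_{Y(\theta)|U}$. Each uses $K\log^{O(1)}K$ operations.
\end{lem}
\begin{proof}
Apply (P) to each $\theta$, with length $K_0$ and with $\epsilon/2$ in place of $\epsilon$. The map $\Gamma$ is the same for all $\theta$. We get sets $\mathcal G_\theta\subseteq\llbracket1,n\rrbracket$, where $n\triangleq\ell K_0$, with $\kappa\triangleq\min_\theta|\mathcal G_\theta|\geq K_0(I_Y-\epsilon/2)$. Let $L\triangleq K_0^2$, and let $\mu$ be the least power of two with $2^\mu\geq n$.

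The encoder fills an $L\times n$ table over $\mathrm{GF}(2^\mu)$. A diagonal is a set of positions $(l,i)$ with a given value of $l+i$. Each of the $L-n+1$ diagonals that meet all columns carries a Reed--Solomon codeword of length $n$ and dimension $\kappa$. These codewords encode $t$, and all other entries are zero. Split each row into $\mu$ binary words of length $n$, apply $\Gamma^{-1}$ to each word, and concatenate the results to form $c(t)$. Then $K=\mu LK_0$ and $k=\mu\kappa(L-n+1)$, so $k/K\geq I_Y-\epsilon$ for large $K_0$.

After dithering, each of the $\mu L$ pieces of $c(t)$ is uniform. Thus (P) applies to it, and its vector $A$ differs from the corresponding binary word by a known function of $D$. The decoder $g_\theta$ visits the diagonals in increasing order of $l+i$. When it reaches one that meets all columns, every entry to the left of that diagonal is known. The estimates in (P) therefore give its entries in the columns $\mathcal G_\theta$, and any $\kappa$ of these determine the Reed--Solomon codeword. The error probability is at most $\mu L\cdot O(2^{-K_0^{1/3}})=o(1/K)$. The complexity follows from fast polynomial evaluation and interpolation, which take $n\log^{O(1)}n$ field operations for $n$ points \cite[Ch.~10]{GG}.
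\end{proof}

\subsection{The wiretap code}

\begin{thm}\label{th:ext}
In the model of this section, let $\mathcal U$ be finite and let $q_{UX}$ satisfy
\begin{multline*}
R^*\triangleq\min_{\theta\in\mathfrak T}I(U;Y(\theta))-\alpha I(U;X)\\-(1-\alpha)\max_{s\in\mathfrak S}I(U;Z(s))>0.
\end{multline*}
Use the code of Lemma~\ref{lem:stair} in Algorithm~\ref{alg:enc}, and append $\lceil\sqrt K\rceil$ zeros and as many ones to the transmission. This scheme achieves the rate $R^*$, with $\mathbf L\leq2^{-\Omega(\sqrt N)}$ and with $N\log^{O(1)}N$ operations for encoding and decoding.
\end{thm}
\begin{proof}
We may assume that distinct values of $\theta$ give distinct main channels. The receiver forms an empirical transition matrix from the appended symbols and selects the nearest $p_{Y(\theta)|X}$. Since $\mathfrak T$ is finite, this choice is correct with probability tending to one. Since $I_Y>0$, each $\theta$ has a suitable output $y_0$. The receiver runs Algorithm~\ref{alg:dec} with this $y_0$ and with $g_\theta$. The appended symbols are constants, so they leak nothing, and \eqref{eq:N} still holds. Section~\ref{sec:proof} now applies with $I_Y$ in place of $I(U;Y)$ and Lemma~\ref{lem:stair} in place of Lemma~\ref{lem:code}.
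\end{proof}

\section{Concluding Remarks}\label{sec:concl}
The secrecy proof uses no property of the channel code, and the eavesdropper's strategy affects the rate only through the average \eqref{eq:mean}. This is why the type~II, compound, and arbitrarily varying models need no separate treatment.

The simplification has a cost. Unlike \cite{Chou}, we enlarge the auxiliary alphabet to $\{0,1\}^\ell$, and $\ell$ may grow as the gap to $R^*$ shrinks. This affects the constants in the complexity, and we claim no advantage at finite lengths. Two settings lie outside both \cite{Chou} and this paper: an eavesdropper that selects positions or states after learning the seed, and an arbitrarily varying main channel.

\end{document}
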